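# Exact Leading-Order MSE Cost of Causal and Learned Transceivers for Over-the-Air Federated Learning under I.I.D. Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transceiver design for over-the-air federated learning when the mean squared error (MSE) accumulated over $T$ rounds is minimized under peak and average power constraints. Zou et al. proposed an optimizer that needs all future channels and a trained network that needs only the current channel. We determine how closely any causal design can approach the noncausal optimum as $T\to\infty$. The number of devices is fixed, and the fading is i.i.d. over rounds, with power gains of positive density and finite variance. If some average power constraint has a positive multiplier, the best design using only the current channel and feasible with probability $1-\delta$, $0<\delta<1/2$, loses $(\kappa_\delta+o(1))\sqrt T$. If the fading law is known, the best causal design that is feasible almost surely loses $(c+o(1))\ln T$ for every budget vector, including degenerate ones. Both constants are explicit. If the law must be learned from $n$ training samples and past rounds, and the budgets are nondegenerate with some positive multiplier, the nonparametric local minimax loss is asymptotically $c[\ln T+\ln(1+T/(n+1))]$. In this sense unlimited training halves the loss and can do no more.

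**Index Terms.** Federated learning, over-the-air computation, causal power control, lower bounds.

## I. Introduction

Federated learning (FL) trains a shared model by repeatedly aggregating updates from edge devices. With over-the-air computation (AirComp), the devices transmit simultaneously and the channel performs the summation. Fading and noise distort the sum, and the distortion depends on the transmit powers and the receive normalizing factor.

Zou, Wang, Chen, Zhou, and Zhou [1] gave a convergence bound for AirComp-assisted FL in which the transceiver enters only through the time-average MSE. They minimized this quantity under peak and average power constraints. The average constraints couple the rounds, so their alternating optimization algorithm needs the channel state information (CSI) of the whole run in advance. They therefore also trained a knowledge-guided network that maps the current CSI to the transceiver. In their experiments it performs almost as well, and it meets the constraints with probability above 99.6%.

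### A. Motivation and Contributions

This comparison leaves three questions open. How much could a better network gain? How much more could a design with memory gain? What is the training set worth? We measure a design by its *regret*, the expected excess of its accumulated MSE over the noncausal optimum. Under Assumption 1 below, which includes the i.i.d. Rayleigh model of [1], we answer each question to leading order in $T$.

- **Instantaneous CSI.** Suppose some average constraint has a positive multiplier. The least regret at feasibility probability $1-\delta\in(1/2,1)$ is $(\kappa_\delta+o(1))\sqrt T$, where $\kappa_\delta>0$ is a weighted Gaussian quantile. At probability one it is linear in $T$. The lower bounds hold for every architecture and any amount of training.
- **Causal CSI.** With a known fading law, the least regret under almost sure feasibility is $(c+o(1))\ln T$. Here $c=\frac12\operatorname{tr}(H^{-1}\Sigma)$, where $\Sigma$ is the covariance of the optimal powers and $H$ is their mean sensitivity to the multipliers. No nondegeneracy condition is needed.
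- **Training.** Suppose some multiplier is positive and strict complementarity holds. With $n$ training samples, the minimax regret over a shrinking nonparametric neighborhood of the fading law is asymptotically $c[\ln T+\ln(1+T/(n+1))]$. An algorithm that does not know the law attains it.

These results concern the MSE objective of [1] and its linear transceivers. They limit how far transceiver design can lower the convergence bound of [1], and they are not lower bounds on the training loss itself.

### B. Related Works

*1) Power control for AirComp:* Cao et al. [2] and Liu et al. [3] solved the single-round problem. Cao et al. also solved the ergodic problem by Lagrange duality, obtaining regularized channel inversion, and [1] gives the form with peak limits. Rule (3) below is this known rule. Causal designs based on virtual queues appear in [4], [5], and [5] reports a small numerical gap to a noncausal benchmark. We are not aware of an earlier lower bound on this gap under i.i.d. fading.

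*2) Online resource allocation:* The closest mathematical results come from this area. Lueker [6] proved $\Theta(\log T)$ regret for a stochastic knapsack problem. For online linear programs with several resources, Li and Ye [7] obtained $O(\log T\log\log T)$ and Bray [8] obtained $\Theta(\log T)$. Nonlinear rewards are treated in [9], [10], and degeneracy in [11]. The logarithmic order is therefore to be expected. Exact logarithmic terms are known for special one-dimensional problems, such as [12]. To our knowledge, the leading coefficient with several resources, its validity at degenerate budgets, and its exact dependence on the training size are new.

*3) Proof techniques:* Re-solving with the remaining budget and the associated martingale analysis come from [7], [13]. Our lower bound with martingale multipliers is an instance of information relaxation duality [14]. The use of the van Trees inequality [15] for logarithmic regret follows work on dynamic pricing [16].

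### C. Organization and Notations

Section II gives the model and Section III defines the constants. Sections IV and V state the results, and Section VI concludes. Proofs are in the Appendix.

Vector inequalities are componentwise, and $y_{\mathcal A}$ is the restriction of $y$ to an index set $\mathcal A$. We write $y_+=\max\{y,0\}$, $\|y\|_H^2=y^{\mathsf T}Hy$, and $\|Y\|_{L^j}=(\mathbb E\|Y\|^j)^{1/j}$.

## II. System Model

### A. Transceiver Design Problem

There are $K$ devices and $T$ rounds. Device $k$ has channel $h_k(t)$ and power gain $g_k(t)=|h_k(t)|^2$. The noise power is $\sigma^2>0$. A *decision* is a pair $x=(p,u)$, where $p_k\in[0,P_k^{\max}]$ is the power of device $k$ and $u=1/\eta\ge0$ is the reciprocal of the receive normalizing factor. Its error is

$$\mathrm{MSE}(x,g)=\sum_{k=1}^K\big(\sqrt{p_kug_k}-1\big)^2+\sigma^2u. \tag{1}$$

Admitting the limit $u=0$ changes no infimum. The *silent* decision $(0,0)$ has error $K$.

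Fix budgets $0<\bar P_k<P_k^{\max}$. Problem $\mathscr P$ of [1] is

$$\mathrm{OPT}_T=\min\Big\{\sum_{t=0}^{T-1}\mathrm{MSE}(x(t),g(t)):\ \sum_{t=0}^{T-1}p(t)\le T\bar P\Big\}. \tag{2}$$

**Assumption 1 (Fading).** The vectors $h(t)$ are i.i.d. with law $Q$. The gain vector $g$ has a density that is positive on $(0,\infty)^K$, and $\mathbb E\|g\|^2<\infty$.

### B. Classes of Designs

The regret of a design is $\mathbb E\sum_t\mathrm{MSE}(x(t),g(t))-\mathbb E\,\mathrm{OPT}_T$.

**Definition 1.** An *instantaneous design* sets $x(t)=\pi_t(h(t))$ for fixed measurable maps $\pi_t$, which may depend on $Q$ and $T$. Let $R_T^{\rm inst}(\delta)$ be the infimum of the regret over such designs that satisfy the constraint in (2) with probability at least $1-\delta$.

**Definition 2.** A *causal design* chooses $x(t)$ from $h(0),\dots,h(t)$ and independent randomness, and satisfies the constraint in (2) almost surely. Let $R_T^{\rm caus}$ be the infimum of the regret over causal designs that know $Q$ and $T$.

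**Remark 1.** Once trained, both the knowledge-guided and the knowledge-free networks of [1] are instantaneous designs.

## III. Prices and Their Sensitivity

### A. The Single-Round Rule

Fix a price vector $\mu\ge0$ and gains $g>0$. For $u>0$ put

$$v_k=ug_k,\quad \tilde\mu_k=\max\Big\{\mu_k,\sqrt{v_k/P_k^{\max}}-v_k\Big\},\quad w_k=\frac1{v_k+\tilde\mu_k},\quad a_k=v_kw_k,$$

$$p_k=v_kw_k^2=\min\Big\{\frac{v_k}{(v_k+\mu_k)^2},\,P_k^{\max}\Big\}. \tag{3}$$

Equation (3) is the structure mapping layer of [1].

Let $\Psi(u)=\sum_k\tilde\mu_kw_k^2g_k$. Its $k$-th term equals $\mu_kg_k/(v_k+\mu_k)^2$ below the peak power and $g_k(\sqrt{P_k^{\max}/v_k}-P_k^{\max})$ at the peak. Thus $\Psi$ is continuous, strictly decreasing while positive, and tends to zero. Also $\Psi(0+)=\sum_kg_k/\mu_k\in(0,\infty]$.

If $\Psi(0+)>\sigma^2$, let $u$ be the root of $\Psi(u)=\sigma^2$. Otherwise all prices are positive, and we use the same formulas with $u=0$. Call the resulting decision $x(\mu,g)=(p(\mu,g),u(\mu,g))$. It is continuous in $(\mu,g)$. Define

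$$\ell(\mu,g)=\min_x\{\mathrm{MSE}(x,g)+\mu^{\mathsf T}p\},\qquad \rho_\mu(x,g)=\mathrm{MSE}(x,g)+\mu^{\mathsf T}p-\ell(\mu,g).$$

**Lemma 1.** The unique minimizer is $x(\mu,g)$. For any decision $x'=(p',u')$, with $a_k'=\sqrt{p_k'u'g_k}$,

$$\rho_\mu(x',g)=\sum_k\Big[(a_k'-a_k)^2+\tilde\mu_k\big(\sqrt{p_k'}-w_k\sqrt{u'g_k}\big)^2+(\tilde\mu_k-\mu_k)(P_k^{\max}-p_k')\Big]+u'\big(\sigma^2-\Psi(u)\big). \tag{4}$$

### B. The Constants

We have $0\le\ell\le K$, and $\ell(\cdot,g)$ is concave with gradient $p(\mu,g)$. Set

$$L(\mu)=\mathbb E\,\ell(\mu,g),\qquad \bar p(\mu)=\mathbb E\,p(\mu,g),\qquad D(\mu)=L(\mu)-\mu^{\mathsf T}\bar P.$$

**Lemma 2.** Under Assumption 1, the following hold.

(a) $D$ is strictly concave and has a unique maximizer $\mu^*\ge0$. With $\mathcal A=\{k:\mu_k^*>0\}$, we have $\bar p(\mu^*)\le\bar P$, with equality on $\mathcal A$.

(b) Let $\mathcal U_0$ be the set of prices supported on $\mathcal A$ with $\mu_k>\mu_k^*/2$ on $\mathcal A$. There is $C$ such that, for all $\mu,\mu'\in\mathcal U_0$, all $g$, and all decisions $x'$,

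$$\|p'_{\mathcal A}-p_{\mathcal A}(\mu,g)\|^2\le C\rho_\mu(x',g), \tag{5}$$

$$\|p_{\mathcal A}(\mu,g)-p_{\mathcal A}(\mu',g)\|\le C\|\mu-\mu'\|,\qquad |p_k(\mu,g)-p_k(\mu',g)|\le Cg_k\|\mu-\mu'\|\quad(k\notin\mathcal A). \tag{6}$$

(c) On $\mathcal U_0$, the matrices $H(\mu)=-\partial\bar p_{\mathcal A}/\partial\mu_{\mathcal A}$ and $\Sigma(\mu)=\operatorname{Cov}p_{\mathcal A}(\mu,g)$ exist, are continuous, and are positive definite. Explicitly,

$$H(\mu)=\mathbb E\Big[\mathbf 1\{u>0\}\Big(\operatorname{diag}(\alpha_{\mathcal A})+\frac{\beta_{\mathcal A}\beta_{\mathcal A}^{\mathsf T}}{\sum_{k=1}^Kd_k}\Big)\Big], \tag{7}$$

where $(\alpha_k,\beta_k,d_k)=v_kw_k^3\,(2,\ v_k-\mu_k,\ 2\mu_kv_k)$ below the peak and $(0,0,a_k/2)$ at the peak.

Write $V=D(\mu^*)$, $H=H(\mu^*)$, and $\Sigma=\Sigma(\mu^*)$. With $Z\sim\mathcal N(0,\Sigma)$, define

$$c=\tfrac12\operatorname{tr}(H^{-1}\Sigma),\qquad \kappa_\delta=\inf\{\mu_{\mathcal A}^{*\mathsf T}z:\ \Pr(Z\le z)\ge1-\delta\}. \tag{8}$$

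If $\mathcal A$ is empty, then $c=0$. We call device $k$ *critical* if $\mu_k^*=0$ and $\bar p_k(\mu^*)=\bar P_k$, and we call the budgets *degenerate* if some device is critical.

**Remark 2.** The set $\mathcal A$ is nonempty exactly when $\bar p_k(0)>\bar P_k$ for some $k$. At zero price, some device is at its peak in every round, so $\sum_k\bar P_k/P_k^{\max}<1$ suffices. Sufficiently large $\sigma^2$ also suffices, since $p(0,g)\to P^{\max}$ as $\sigma^2\to\infty$. We make no claim about which case the simulation parameters of [1] fall into.

Degenerate budgets form a null set. Indeed, if $k$ is critical, then $\mu^*$ maximizes $D$ on $\{\mu_k=0\}$, so $\bar P_k=\bar p_k(\mu^*)$ is determined by the other budgets.

## IV. Transceiver Design with a Known Fading Law

### A. Instantaneous CSI

**Theorem 1.** Let Assumption 1 hold and $\mathcal A\ne\emptyset$. For fixed $\delta\in(0,1/2)$,

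$$\lim_{T\to\infty}\frac{R_T^{\rm inst}(\delta)}{\sqrt T}=\kappa_\delta\ \ge\ \Phi^{-1}(1-\delta)\sum_{k\in\mathcal A}\mu_k^*\sqrt{\Sigma_{kk}}>0,$$

where $\Phi$ is the standard normal distribution function. Moreover, $R_T^{\rm inst}(0)=\Theta(T)$.

*Proof.* See Appendix A.

**Remark 3.** The limit is approached by (3) with a constant price vector, together with a vanishing power reduction outside $\mathcal A$. Letting the prices depend on the channel, as the network of [1] does, brings no gain at this order.

### B. Causal CSI

**Theorem 2.** Under Assumption 1, for all budgets $0<\bar P_k<P_k^{\max}$,

$$\lim_{T\to\infty}\frac{R_T^{\rm caus}}{\ln T}=c.$$

*Proof.* See Appendix B.

**Remark 4.** Critical devices exhaust their budgets on average, yet their budgets add nothing to $c$. Our design lets them build a small energy reserve at a total cost of $O(\sqrt{\ln T})$.

The convergence bound in [1, Theorem 1] is affine in the time-average MSE. When $\mathcal A\neq\emptyset$, memory therefore lowers its expected excess over the noncausal value from order $T^{-1/2}$ to order $(\ln T)/T$, and it also removes all budget violations.

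## V. Transceiver Design from Training Samples

Now the design does not know the fading law. It receives $n\ge0$ independent samples from that law before round $0$. Let

$$N_t=T-t,\qquad B(t)=T\bar P-\sum_{j<t}p(j),\qquad b(t)=B(t)/N_t$$

be the remaining rounds, the remaining energy, and the remaining energy per round. Let $\hat L_s(\mu)$ and $\hat p_s(\mu)$ be the averages of $\ell(\mu,\cdot)$ and $p(\mu,\cdot)$ over $s$ samples. The following algorithm applies the re-solving principle of [7], [13] to rule (3).

**Algorithm 1.** In round $t$, use the $s=n+t$ training samples and past channels.

1. If $s=0$, or $B_k(t)<P_k^{\max}$ for some $k$, stay silent.
2. Otherwise let $\mu(t)$ be the least-norm maximizer of $\hat L_s(\mu)-\mu^{\mathsf T}b(t)$ over $\mu\ge0$, and use $x(\mu(t),g(t))$.

Step 1 makes the algorithm feasible on every channel sequence. Put

$$\mathcal Q_\gamma=\{Q':|dQ'/dQ-1|\le\gamma\},\qquad \Lambda(T,n)=\ln T+\ln\Big(1+\frac T{n+1}\Big).$$

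**Theorem 3.** Let Assumption 1 hold, let $\mathcal A\ne\emptyset$, and suppose no device is critical. For every $\varepsilon>0$ and every sufficiently small $\gamma>0$, there is $C$ such that for all $T\ge2$ and $n\ge0$:

- Every causal design with $n$ training samples, even one that knows $Q$ and $\gamma$, has regret at least $(c-\varepsilon)\Lambda(T,n)-C$ under some $Q'\in\mathcal Q_\gamma$.
- Algorithm 1 has regret at most $(c+\varepsilon)\Lambda(T,n)+C$ under every $Q'\in\mathcal Q_\gamma$.

*Proof.* See Appendix C.

**Remark 5.** With $n=T^\alpha$ and $0\le\alpha\le1$, the optimal coefficient of $\ln T$ is $(2-\alpha)c$. Training sets larger than the horizon bring no further leading-order gain. For large $T$, Algorithm 1 with no training outperforms every instantaneous design covered by Theorem 1. It solves a $K$-dimensional concave problem in each round, so we claim no computational advantage over a trained network.

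## VI. Conclusion

For the MSE objective of [1] under Assumption 1, we found the exact leading-order cost of using only the current channel, of not knowing future channels, and of not knowing the fading law. The first and third results require a positive price, and the third also requires nondegenerate budgets. Temporally correlated fading, a number of devices that grows with $T$, and learning at degenerate budgets remain open.

## Appendix

### A. Proof of Theorem 1

We begin with conventions and two lemmas that the three proofs draw on. The lemmas are proved in Appendix D. Write

$$\rho(t)=\rho_{\mu^*}(x(t),g(t)),\qquad \xi(g)=p_{\mathcal A}(\mu^*,g)-\bar P_{\mathcal A},\qquad \mathcal E=\mathbb E\sum_t\mathrm{MSE}(x(t),g(t)).$$

The vector $\xi$ is bounded, with mean zero and covariance $\Sigma$. If $\mathcal A$ is empty, all terms indexed by it vanish.

**A neighborhood of $\mu^*$.** Fix $\varepsilon\in(0,1/2)$. Let $\mathcal U\subset\mathcal U_0$ be the closed ball of radius $r\le\varepsilon$ about $\mu^*$ among prices supported on $\mathcal A$. Take $r$ so small that on $\mathcal U$ the matrices $H(\mu)$ and $\Sigma(\mu)$ lie between $1-\varepsilon$ and $1+\varepsilon$ times $H$ and $\Sigma$, respectively. For $\mu\in\mathcal U$ and $\nu=\mu_{\mathcal A}-\mu^*_{\mathcal A}$, Taylor's theorem gives

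$$V-D(\mu)\le\tfrac{1+\varepsilon}2\|\nu\|_H^2,\qquad (1-\varepsilon)\|\nu\|_H\le\|\bar p_{\mathcal A}(\mu)-\bar P_{\mathcal A}\|_{H^{-1}}, \tag{9}$$

$$\mathbb E\rho_{\mu^*}(x(\mu,g),g)=L(\mu)+(\mu^*-\mu)^{\mathsf T}\bar p(\mu)-L(\mu^*)\le\big(\tfrac12+O(\varepsilon)\big)\|\bar p_{\mathcal A}(\mu)-\bar P_{\mathcal A}\|_{H^{-1}}^2. \tag{10}$$

Fix also a small $r_1>0$ with $r_1<r\lambda_{\min}(H)/4$ and $r_1\le\min_k\bar P_k/2$. Constants in $O(\varepsilon)$ are independent of $\varepsilon$. Other constants may depend on $\varepsilon$, but never on $T$, $t$, or $n$.

**Backoff.** For $k\notin\mathcal A$, let

$$q_k(g)=\inf_{\mu\in\mathcal U}p_k(\mu,g)\mathbf 1\{p_k(\mu,g)<P_k^{\max}\},\qquad \bar q_k=\mathbb Eq_k(g).$$

We have $p_k(\mu^*,g)>0$ and $\bar p_k(\mu^*)<P_k^{\max}$, so continuity gives $\bar q_k>0$ for small $r$. A *backoff* of $\omega\in[0,1]$ subtracts $\omega q_k(g)$ from $p_k(\mu,g)$, where $\mu\in\mathcal U$. When $q_k(g)>0$, the amplitude $a_k$ equals $1$ before the backoff and is at least $\sqrt{1-\omega}$ after it. The MSE thus rises by at most $\omega^2$, and the mean power falls by $\omega\bar q_k$.

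**Lemma 3 (Sampling).** For $s$ i.i.d. samples, let $\bar\xi_s$ be the average of $\xi$, and let $W_s=\sup_{\mu\in\mathcal U}\|\hat p_{s,\mathcal A}(\mu)-\bar p_{\mathcal A}(\mu)-\bar\xi_s\|$.

(a) $\|\bar\xi_s\|_{L^4}\le C/\sqrt s$ and $\|W_s\|_{L^4}=O(\varepsilon)/\sqrt s$.

(b) Suppose $\|\bar\xi_s\|+W_s\le r_1$ and $\|b_{\mathcal A}-\bar P_{\mathcal A}\|\le r_1$. Then $\hat L_s(\mu)-\mu^{\mathsf T}b$ attains its maximum over prices supported on $\mathcal A$. Every maximizer lies in $\mathcal U$ and satisfies $\hat p_{s,\mathcal A}(\mu)=b_{\mathcal A}$. The same holds with $L,\bar p$ in place of $\hat L_s,\hat p_s$.

(c) $TV\le\mathbb E\,\mathrm{OPT}_T\le TV+C$.

**Lemma 4 (Budget tracking).** Consider a causal design with bounded MSE per round. Let $m(t)$ be the conditional mean of $p(t)$ given everything before round $t$. Define

$$Y(t)=\|b_{\mathcal A}(t)-\bar P_{\mathcal A}\|+\sum_{k\notin\mathcal A}(\bar P_k-b_k(t))_+.$$

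Let $\tau$ be the first $t$ with $Y(t)>r_1$ or $N_t\le N_*:=2\max_kP_k^{\max}/\bar P_k$. Before $\tau$, every device has at least $P_k^{\max}$ energy left. Suppose that

$$e(t)=\mathbf 1\{t<\tau\}\Big(\|m_{\mathcal A}(t)-b_{\mathcal A}(t)\|+\sum_{k\notin\mathcal A}(m_k(t)-b_k(t))_+\Big)$$

satisfies $\|e(t)\|_{L^4}\le C/\sqrt{t+1}$. Put

$$M(t)=\sum_{j<t\wedge\tau}\frac{p(j)-m(j)}{N_j-1},\qquad \zeta_t=\frac{1+\ln(T/N_t)}{\sqrt T}.$$

Then, for $t<T$,

$$\|Y(t\wedge\tau)\|_{L^4}\le C/\sqrt{N_t},\qquad \|b_{\mathcal A}(t\wedge\tau)-\bar P_{\mathcal A}+M_{\mathcal A}(t)\|_{L^4}\le C\zeta_t, \tag{11}$$

and

$$\mathcal E\le TV+\mathbb E\sum_{t<\tau}\rho(t)+C. \tag{12}$$

**Lower bound in Theorem 1.** Put $z_T=T^{-1/2}\sum_t(\bar P_{\mathcal A}-\mathbb Ep_{\mathcal A}(t))$. By the definition of $\rho$,

$$\mathcal E-TV=\sum_t\mathbb E\rho(t)+\sqrt T\,\mu_{\mathcal A}^{*\mathsf T}z_T. \tag{13}$$

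By Lemma 3(c), this is the regret up to $O(1)$.

Take any sequence of admissible instantaneous designs with regret at most $C\sqrt T$. The vectors $p(t)$ are independent and bounded. Feasibility implies

$$Z_T:=T^{-1/2}\sum_t\big(p_{\mathcal A}(t)-\mathbb Ep_{\mathcal A}(t)\big)\le z_T.$$

This event has probability at least $1/2$, so Chebyshev's inequality bounds each component of $z_T$ from below. Then (13) shows that $z_T$ is bounded and $\sum_t\mathbb E\rho(t)=O(\sqrt T)$. By independence and (5),

$$\mathbb E\Big\|Z_T-T^{-1/2}\sum_t\xi(g(t))\Big\|^2\le\frac CT\sum_t\mathbb E\rho(t)\to0.$$

Hence $Z_T$ converges in law to $Z$. Every limit point $z$ of $z_T$ satisfies $\Pr(Z\le z)\ge1-\delta$, and (13) gives the lower bound $\kappa_\delta$. Each such $z$ has $z_k\ge\Phi^{-1}(1-\delta)\sqrt{\Sigma_{kk}}$, which gives the stated estimate of $\kappa_\delta$.

**Upper bound.** Take $z$ with $\Pr(Z\le z)>1-\delta$. Such vectors approach the infimum in (8), because $\Sigma\succ0$. Use the constant price $\mu_{\mathcal A}=\mu_{\mathcal A}^*+H^{-1}z/\sqrt T$, with zero price and backoff $T^{-1/3}$ outside $\mathcal A$. Then $z_T\to z$ and $\sum_t\mathbb E\rho(t)=O(T^{1/3})$, so again $Z_T\to Z$ in law.

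By (6), each device outside $\mathcal A$ has mean power at most $\bar P_k+CT^{-1/2}-\bar q_kT^{-1/3}$. It therefore meets its budget with probability tending to one. The design is admissible for large $T$, and (13) gives the upper bound.

**The case $\delta=0$.** Fix $k\in\mathcal A$, and let $y_t$ be the essential supremum of $p_k(t)$. Independence and almost sure feasibility give $\sum_ty_t\le T\bar P_k$, and also $z_T\ge0$. By (5) and Jensen's inequality,

$$C\sum_t\mathbb E\rho(t)\ge\sum_t\mathbb E\big(p_k(\mu^*,g)-y_t\big)_+^2\ge T\,\mathbb E(\xi_k)_+^2.$$

The last expectation is positive because $\Sigma_{kk}>0$. The silent design gives the upper bound $KT$. ∎

### B. Proof of Theorem 2

**Lower bound.** Regret is nonnegative, so assume $\mathcal A\ne\emptyset$. We price the constraint with a martingale. Let $t_0=\lceil T/2\rceil$, $\nu(0)=0$, and

$$\nu(t+1)=\nu(t)+I_t\frac{H^{-1}\xi(g(t))}{N_t},\qquad I_t=\mathbf 1\{t\ge t_0,\ \|\nu(t)\|\le r/2,\ N_t\ge N'\}.$$

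Choose the constant $N'$ so that each increment has norm at most $r/2$. Then $\mu(t)=\mu^*+\nu(t)$, with $\nu$ extended by zero, is a martingale with values in $\mathcal U$. Orthogonality of the increments and Markov's inequality give

$$\mathbb E\|\nu(t)\|_H^2\le2c\sum_{N>N_t}N^{-2}\le\frac{2c}{N_t},\qquad \Pr(I_t=0)\le\frac C{N_t}\quad(t\ge t_0). \tag{14}$$

For any causal design, $\mu(T)^{\mathsf T}\sum_t(p(t)-\bar P)\le0$ almost surely. The vector $p(t)$ is known at the end of round $t$, when the conditional mean of $\mu(T)$ is $\mu(t+1)$. Therefore

$$\mathcal E\ge\sum_t\mathbb E\big[\mathrm{MSE}(x(t),g(t))+\mu(t+1)^{\mathsf T}(p(t)-\bar P)\big].$$

For $t<t_0$ the summand equals $V+\mathbb E\rho(t)$. For $t\ge t_0$ it is at least $\mathbb E[\ell(\mu(t+1),g(t))-\mu(t+1)^{\mathsf T}\bar P]$. Since $\ell$ is concave and $\mu(t)$ is independent of $g(t)$, this is at least

$$\mathbb ED(\mu(t))+\mathbb E\Big[\big(p_{\mathcal A}(\mu(t+1),g(t))-\bar P_{\mathcal A}\big)^{\mathsf T}\big(\nu(t+1)-\nu(t)\big)\Big].$$

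By (9) and (14), the first term is at least $V-(1+\varepsilon)c/N_t$. By (6), the first factor in the second term is $\xi(g(t))+O(\|\nu(t+1)\|)$. So the second term is at least $2c\Pr(I_t=1)/N_t-CN_t^{-3/2}$. Summing over $t$ yields

$$\mathcal E\ge TV+\sum_{t<t_0}\mathbb E\rho(t)+(1-\varepsilon)c\ln T-C. \tag{15}$$

Now use $\rho\ge0$ and Lemma 3(c), and let $\varepsilon\to0$.

**Upper bound.** Put $\vartheta=(\ln T)^{1/4}$. Before $\tau$, choose $\mu(t)\in\mathcal U$ with $\bar p_{\mathcal A}(\mu(t))=b_{\mathcal A}(t)$, which is possible by Lemma 3(b). Use $x(\mu(t),g(t))$ with backoffs

$$\omega_k(t)=\max\Big\{\frac\vartheta{\sqrt T},\frac{S_k(t)}{\bar q_k}\Big\},\qquad S_k(t)=\mathbf 1\{t<\tau\}\big(\bar p_k(\mu(t))-b_k(t)\big)_+,\qquad k\notin\mathcal A.$$

From $\tau$ on, stay silent.

By (6) and (9), we have $\bar p_k(\mu(t))-\bar P_k\le CY(t)$ before $\tau$, and so $S_k(t)\le CY(t)$. Thus $\omega_k(t)\le1$ if $r_1$ is small and $T$ is large. By construction $e(t)=0$, so Lemma 4 applies, and $b_{\mathcal A}(t)-\bar P_{\mathcal A}=-M_{\mathcal A}(t)$ before $\tau$. Also

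$$\mathbb E\|M_{\mathcal A}(t)\|_{H^{-1}}^2\le\frac{2c(1+\varepsilon)}{N_t}+\frac C{N_t^2}. \tag{16}$$

Equations (10) and (12) give

$$\mathcal E\le TV+(c+O(\varepsilon))\ln T+\mathbb E\sum_{t<\tau}\sum_{k\notin\mathcal A}\omega_k(t)^2+C.$$

It remains to bound the backoff cost. By (11), $\|S_k(t)\|_{L^4}\le C/\sqrt{N_t}$, so $\sum_{t<T/2}\mathbb ES_k(t)^2\le C$. For later rounds, note that

$$N_t(\bar P_k-b_k(t))=\sum_{j<t}(p_k(j)-\bar P_k),\qquad m_k(j)-\bar P_k\le CY(j)-\frac{\bar q_k\vartheta}{\sqrt T}\quad(j<\tau).$$

On $\{t<\tau\}$ it follows that $N_t(\bar p_k(\mu(t))-b_k(t))\le X-\bar q_k\vartheta t/\sqrt T$, where

$$X=\sum_{j<t\wedge\tau}(p_k(j)-m_k(j))+C\sum_{j<t}Y(j\wedge\tau)+CN_tY(t\wedge\tau).$$

Azuma's inequality and (11) give $\|X\|_{L^4}\le C\sqrt T$. Hence $\Pr(S_k(t)>0)\le C\vartheta^{-4}$ for $t\ge T/2$. By the Cauchy–Schwarz inequality, $\mathbb ES_k(t)^2\le C/(\vartheta^2N_t)$ for these $t$.

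The backoff cost is therefore $O(\vartheta^2+\vartheta^{-2}\ln T)=O(\sqrt{\ln T})$. Apply Lemma 3(c) and let $\varepsilon\to0$. ∎

### C. Proof of Theorem 3

It suffices to prove the claims with $O(\varepsilon)$ in place of $\varepsilon$. No device is critical, so we may shrink $r$ and $r_1$ until

$$\mathbb E\sup_{\mu\in\mathcal U}p_k(\mu,g)\le\bar P_k-4r_1\qquad(k\notin\mathcal A). \tag{17}$$

**Uniformity in the law.** On $\mathcal U$, the powers and the Jacobian of $p_{\mathcal A}$ are bounded. Replacing $Q$ by $Q'\in\mathcal Q_\gamma$ therefore changes $\bar p$, $H(\cdot)$, $\Sigma(\cdot)$, $\bar q_k$, and the left side of (17) by $O(\gamma)$. It multiplies $\mathbb E\|g\|^2$ by at most $1+\gamma$.

For small $\gamma$, the argument of Lemma 3(b), together with (9) and (17), shows that the optimal price of $Q'$ has support $\mathcal A$ and lies within $O(\gamma)$ of $\mu^*$. The ball of radius $r/2$ about it lies in $\mathcal U$. Our estimates depend on the law only through the quantities just listed. They thus hold uniformly over $\mathcal Q_\gamma$, with $c$ changed by $O(\varepsilon)$. We write the upper bound for $Q$.

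**Upper bound.** For $s=n+t\ge1$, let $\mathcal G_s$ be the event that $\|\bar\xi_s\|+W_s\le r_1$ and that $\hat p_{s,k}\le\bar P_k-2r_1$ on $\mathcal U$ for all $k\notin\mathcal A$. Lemma 3(a), (17), and Hoeffding's inequality give $\Pr(\mathcal G_s^c)\le C/s^2$.

On $\mathcal G_s\cap\{t<\tau\}$, take a maximizer from Lemma 3(b). The gradient $\hat p_s-b(t)$ at this point is zero on $\mathcal A$ and strictly negative elsewhere. By concavity, the point maximizes over all $\mu\ge0$, and every other maximizer is supported on $\mathcal A$. Hence

$$\mu(t)\in\mathcal U,\qquad \|m_{\mathcal A}(t)-b_{\mathcal A}(t)+\bar\xi_s\|\le W_s,\qquad m_k(t)\le b_k(t)\quad(k\notin\mathcal A).$$

Thus $e(t)\le\|\bar\xi_s\|+W_s+C\mathbf 1_{\mathcal G_s^c}$, and Lemma 4 applies.

Since $\rho(t)$ is bounded, rounds with $s=0$ or outside $\mathcal G_s$ contribute $O(1)$ to (12). They contribute $O(N_t^{-2})$ to the second moment of $M(t)$, so (16) still holds. We also have $\mathbb E\|\bar\xi_s\|_{H^{-1}}^2=2c/s$. By Minkowski's inequality and (11),

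$$\Big(\mathbb E\big[\mathbf 1_{\mathcal G_s\cap\{t<\tau\}}\|m_{\mathcal A}(t)-\bar P_{\mathcal A}\|_{H^{-1}}^2\big]\Big)^{1/2}\le\big(\sqrt{2c}+O(\varepsilon)\big)\Big(\frac1{\sqrt s}+\frac1{\sqrt{N_t}}\Big)+C\Big(\zeta_t+\frac1{N_t}\Big).$$

Square this bound and sum over $t$. By integral comparison, every resulting sum is bounded except

$$\sum_{t:\,s\ge1}\Big(\frac1s+\frac1{N_t}\Big)\le\Lambda(T,n)+C.$$

Now (10), (12), and Lemma 3(c) give the upper bound.

**Lower bound.** We construct a family of laws indexed by their own optimal prices. For $\mu\in\mathcal U$ near $\mu^*$, set

$$G(\mu)=\mathbb E_Q\big[p_{\mathcal A}(\mu,g)\xi(g)^{\mathsf T}\big],\qquad \theta(\mu)=G(\mu)^{-1}\big(\bar P_{\mathcal A}-\bar p_{\mathcal A}(\mu)\big),\qquad \frac{dQ_\mu}{dQ}=1+\theta(\mu)^{\mathsf T}\xi(g).$$

The proof of Lemma 2(c) shows that $G$ is continuously differentiable. Since $G(\mu^*)=\Sigma$, the map $\theta$ vanishes at $\mu^*$ and has derivative $\Sigma^{-1}H$ there.

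Restrict $\mu$ to a closed ball $\mathcal U'\subset\mathcal U$ about $\mu^*$. Take it so small that $Q_\mu\in\mathcal Q_{\min\{\gamma,\varepsilon\}}$ and the Fisher information of one sample satisfies

$$I(\mu)\preceq(1+\varepsilon)H\Sigma^{-1}H.$$

Under $Q_\mu$, the mean of $p_{\mathcal A}(\mu,g)$ is exactly $\bar P_{\mathcal A}$, and the other budgets are slack. So $\mu$ is the optimal price of $Q_\mu$.

Draw $\mu$ from a smooth prior supported inside $\mathcal U'$ with finite Fisher information $I_0$. The van Trees inequality [15] states that the Bayes error matrix of any estimator from $s$ samples is at least $(s\,\mathbb EI(\mu)+I_0)^{-1}$. It applies because the density ratio is continuously differentiable in $\mu$ and bounded away from zero. Thus, for some constant $s_0\ge1$ and every estimator $\hat\mu$,

$$\mathbb E\|\hat\mu_{\mathcal A}-\mu_{\mathcal A}\|_H^2\ge\frac{2c}{(1+\varepsilon)(s+s_0)}. \tag{18}$$

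Fix a round $t$, and condition on the $s=n+t$ earlier samples and the design's randomness. The decision is now a function $x(h)$ of the current channel. Define

$$\varphi(\mu')=\mathbb E_Q\,\rho_{\mu'}(x(h),g)\ge0,\qquad \hat\mu=\arg\min_{\mu'\in\mathcal U'}\big\{\mu'^{\mathsf T}\mathbb E_Q\,p(h)-L(\mu')\big\}.$$

These expectations use the fixed law $Q$, so $\hat\mu$ is an estimator based on the $s$ samples. If $\varphi$ is finite, it is minimized on $\mathcal U'$ at $\hat\mu$ and has Hessian at least $(1-\varepsilon)H$. Whether or not it is finite, we obtain

$$\mathbb E_{Q_\mu}\rho_\mu(x(h),g)\ge(1-\varepsilon)\varphi(\mu)\ge\tfrac12(1-\varepsilon)^2\|\mu_{\mathcal A}-\hat\mu_{\mathcal A}\|_H^2.$$

Apply (15) and Lemma 3(c) under $Q_\mu$, average over the prior, and use (18). The average regret is at least

$$(c-O(\varepsilon))\Big(\ln T+\sum_{t<t_0}\frac1{n+t+s_0}\Big)-C\ge(c-O(\varepsilon))\Lambda(T,n)-C.$$

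Some $Q_\mu$ has at least this regret. ∎

### D. Proof of Lemmas

**Proof of Lemma 1.** Since $1-a_k=\tilde\mu_kw_k$,

$$(a_k'-1)^2=(a_k'-a_k)^2-2\tilde\mu_kw_k(a_k'-a_k)+(1-a_k)^2,$$

$$\tilde\mu_kp_k'=\tilde\mu_k\big(\sqrt{p_k'}-w_k\sqrt{u'g_k}\big)^2+2\tilde\mu_kw_ka_k'-u'\tilde\mu_kw_k^2g_k.$$

Adding these shows that $\mathrm{MSE}(x',g)+\mu^{\mathsf T}p'$ equals the right side of (4) plus a quantity independent of $x'$. Every term in (4) is nonnegative and vanishes at $x(\mu,g)$, so that quantity is $\ell(\mu,g)$.

For uniqueness, suppose all terms vanish. Then $a'=a$. Some $j$ has $\tilde\mu_j>0$, and for this $j$ we get $a_j'=w_ju'g_j$, so $u'=u$. If $u>0$, then $a'=a$ gives $p'=p$. If $u=0$, all $\tilde\mu_k$ are positive, and the second term in (4) gives $p'=0$. ∎

**Proof of Lemma 2.** In a non-silent round, $\Psi(u)=\sigma^2$ is equivalent to

$$\sigma^2u=\sum_ka_k(1-a_k). \tag{19}$$

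Fix $\mu\ne0$. The right side of (19) is a positive, locally Lipschitz function of $v\in(0,\infty)^K$. Hence

$$v\mapsto g=\frac{\sigma^2v}{\sum_ka_k(1-a_k)} \tag{20}$$

is a locally Lipschitz parametrization of the non-silent gains. Since $v$ depends continuously on $g$, Assumption 1 gives positive probability to every nonempty open set of values of $v$.

(a) A maximizer exists because $0\le L\le K$. Suppose $L$ is affine between two prices $\mu\ne\mu'$, where without loss of generality $\mu\ne0$. For almost every $g$, the optimal decision at their midpoint is then optimal at both prices. By Lemma 1, $x(\mu,g)=x(\mu',g)$. With positive probability all $v_k$ are so large that no device is at its peak, and (3) then forces $\mu=\mu'$. So $D$ is strictly concave. The remaining claims are the optimality conditions at $\mu^*$.

(b) For $k\in\mathcal A$ we have $p_k=w_ka_k$ and $w_k\le1/\mu_k$. Therefore

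$$|p_k'-p_k|\le\sqrt{P_k^{\max}}\,\big|\sqrt{p_k'}-w_k\sqrt{u'g_k}\big|+|a_k'-a_k|/\mu_k,$$

and (4) gives (5).

Now take $x=x(\mu,g)$ and $x'=x(\mu',g)$. Then

$$\rho_\mu(x',g)+\rho_{\mu'}(x,g)=(\mu-\mu')^{\mathsf T}(p'-p).$$

With (5), this proves the first part of (6), and also $\rho_{\mu'}(x,g)\le C\|\mu-\mu'\|^2$.

For $k\notin\mathcal A$ we have $p_k=\min\{1/(ug_k),P_k^{\max}\}$. Suppose $p_k'<p_k$, the other case being symmetric. Then

$$u<u',\qquad u'>\frac1{P_k^{\max}g_k},\qquad p_k-p_k'\le P_k^{\max}(1-u/u').$$

By (19), some $j$ has $a_j'(1-a_j')\ge\sigma^2/(KP_k^{\max}g_k)$. Apply (4) at price $\mu'$ to the decision $x$, and keep the two squares with index $j$:

$$(a_j-a_j')^2+\frac{\tilde\mu_j'}{v_j}\big(a_j-a_j'u/u'\big)^2\le C\|\mu-\mu'\|^2.$$

Here $\tilde\mu_j'/v_j\ge\tilde\mu_j'/v_j'=(1-a_j')/a_j'\ge(1-a_j')^2$. The triangle inequality gives $a_j'(1-a_j')(1-u/u')\le C\|\mu-\mu'\|$, which proves the second part of (6).

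(c) Assume $\mathcal A\neq\emptyset$ and fix $\mu\in\mathcal U_0$. The two branches of (3) meet at no more than two values of $v_k$. By (20), the corresponding gains form a null set. The boundary $\sum_kg_k/\mu_k=\sigma^2$ of the silent set is also null.

For every other $g$, the branches stay the same near $\mu$. In the silent case the Jacobian is zero. Otherwise $\sum_kd_k>0$, and implicit differentiation of $\Psi(u)=\sigma^2$ and (3) gives

$$\mathrm d\ln u=\frac{\beta_{\mathcal A}^{\mathsf T}\mathrm d\mu_{\mathcal A}}{\sum_kd_k},\qquad \mathrm dp_k=-\alpha_k\,\mathrm d\mu_k-\beta_k\,\mathrm d\ln u.$$

The Jacobian of $p_{\mathcal A}$ is thus continuous near $\mu$, and it is bounded by (6). Dominated convergence gives (7) and the continuity of both matrices.

Each $\alpha_k$ is positive with positive probability, so $H(\mu)\succ0$. Each $p_k$ is a continuous nonconstant function of $v_k$ alone. The support of $p_{\mathcal A}$ therefore contains a box, and $\Sigma(\mu)\succ0$. ∎

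**Proof of Lemma 3.** (a) The first bound holds because $\xi$ is bounded and centered. For the second we use Dudley's inequality [17, Theorem 8.1.6] in the following form. If a continuous process on a ball of radius $r$ in fixed dimension has increments of sub-Gaussian norm at most $\varsigma\|\mu-\mu'\|$, then its oscillation has sub-Gaussian norm $O(\varsigma r)$. By (6) and Hoeffding's inequality, each component of $\hat p_{s,\mathcal A}-\bar p_{\mathcal A}$ qualifies with $\varsigma=O(s^{-1/2})$. Finally, $r\le\varepsilon$.

(b) On the boundary of $\mathcal U$,

$$\big(\hat p_{s,\mathcal A}(\mu)-b_{\mathcal A}\big)^{\mathsf T}(\mu_{\mathcal A}-\mu_{\mathcal A}^*)\le-\tfrac12\lambda_{\min}(H)r^2+2r_1r<0.$$

The concave objective therefore decreases outward along every ray from $\mu^*$, starting at the boundary. Its maximizers are interior to $\mathcal U$, where the gradient on $\mathcal A$ must vanish.

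(c) Take the $T$ channels of the run as the samples, and put $\hat D(\mu)=\hat L_T(\mu)-\mu^{\mathsf T}\bar P$. Weak duality gives $\mathrm{OPT}_T\ge T\hat D(\mu^*)$, whose mean is $TV$.

Let $U=\|\bar\xi_T\|+W_T$. Consider the event that $U\le r_1$ and that, for each $k\notin\mathcal A$, the sample mean of $q_k$ is at least $\bar q_k/2$ and that of $g_k$ is at most $\mathbb Eg_k+1$. Its complement has probability $O(1/T)$.

On this event, part (b) and (9) give $\hat\mu\in\mathcal U$ with $\hat p_{T,\mathcal A}(\hat\mu)=\bar P_{\mathcal A}$ and $\|\hat\mu-\mu^*\|\le CU$. By concavity, the decisions $x(\hat\mu,g(t))$ have total MSE

$$T\hat D(\hat\mu)\le T\hat D(\mu^*)+CTU^2.$$

By (6), device $k\notin\mathcal A$ exceeds its average budget by at most

$$X_k=|\hat p_{T,k}(\mu^*)-\bar p_k(\mu^*)|+CU,$$

and $\mathbb EX_k^2=O(1/T)$. The backoff $2X_k/\bar q_k$ restores feasibility at expected total cost $O(1)$, and it is at most $1$ except with probability $O(1/T)$. On the exceptional events, use $\mathrm{OPT}_T\le KT\le T\hat D(\mu^*)+CT$. Taking expectations proves the claim. ∎

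**Proof of Lemma 4.** We may assume $T>N_*$. The remaining energy per round obeys

$$b(t+1)=b(t)-\frac{p(t)-b(t)}{N_t-1}.$$

With $\Gamma(t)=\sum_{j<t}e(j)/(N_j-1)$, this gives

$$\|b_{\mathcal A}(t\wedge\tau)-\bar P_{\mathcal A}+M_{\mathcal A}(t)\|\le\Gamma(t),\qquad Y(t\wedge\tau)\le C\|M(t)\|+\Gamma(t).$$

Azuma's inequality gives $\|M(t)\|_{L^4}\le C/\sqrt{N_t}$. Splitting the sum at $j=T/2$ gives $\|\Gamma(t)\|_{L^4}\le C\zeta_t\le C'/\sqrt{N_t}$. This proves (11).

For $N_t>N_*$, Markov's inequality now yields $\Pr(\tau\le t)\le C/N_t^2$. Hence $\mathbb E(T-\tau)\le C$. The event $\{t<\tau\}$ is independent of $g(t)$, so

$$\mathbb E\sum_{t<\tau}\mathrm{MSE}(x(t),g(t))=\mathbb E\sum_{t<\tau}\rho(t)+L(\mu^*)\,\mathbb E\tau-T\mu^{*\mathsf T}\bar P+\mu^{*\mathsf T}\mathbb EB(\tau).$$

Here $L(\mu^*)\mathbb E\tau\le TL(\mu^*)$. For $k\in\mathcal A$,

$$B_k(\tau)\le B_k(\tau-1)\le(T-\tau+1)(\bar P_k+r_1),$$

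which has bounded mean. The rounds from $\tau$ on cost at most $C\,\mathbb E(T-\tau)$. This proves (12). ∎
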